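# Products of resolvents without a common zero in Banach spaces: fixed points and breakdown of the hybrid projection method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Saewan, Kumam and Cho proved that a hybrid projection method built from a product of resolvents converges strongly when the underlying problems have a common solution. We study what survives without this hypothesis in their setting, a uniformly smooth and strictly convex Banach space $E$ with the Kadec-Klee property. With constant parameters and a bounded constraint set, the method is always well defined if and only if $E$ is a Hilbert space. The normalized duality mapping $J$ is weakly sequentially continuous if and only if every product of two generalized projections with a bounded approximate fixed point sequence has a fixed point. In that case, every finite product of resolvents with bounded range has a fixed point. If $E$ is also uniformly convex and has an infinite-dimensional closed subspace containing no copy of $\ell_2$, we construct two bounded closed convex sets whose generalized projections have a product without fixed points. For $1<p<\infty$, $p\ne2$, finite products of resolvents with bounded range always have approximate fixed points in $\ell_p$, but need not have any in $L_p[0,1]$.

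**MSC:** 47H05; 47H09; 47H10; 46B20

**Keywords:** maximal monotone operators; hybrid projection method; generalized projections; weakly sequentially continuous duality mapping

## 1 Introduction

Throughout, $E$ is a uniformly smooth and strictly convex real Banach space with the *Kadec-Klee property*: $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. We write $J:E\to E^*$ for the normalized duality mapping and put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
The mapping $J$ is *weakly sequentially continuous* if $x_n\rightharpoonup x$ implies $Jx_n\rightharpoonup Jx$. For a nonempty closed convex set $K$, the *generalized projection* $\Pi_Kx$ is the minimizer of $\phi(\cdot,x)$ on $K$ [1].

We call $R:E\to E$ a *resolvent* if
$$\langle Rx-Ry,JRx-JRy\rangle\le\langle Rx-Ry,Jx-Jy\rangle,\quad\forall x,y\in E.\tag{1.1}$$
These are exactly the mappings $(J+B)^{-1}J$ with $B$ maximal monotone [2, 3], and the fixed points of $R$ are the zeros of $B$. Examples are $\Pi_K$, for which $B$ is the normal cone $N_K$, and the resolvents of equilibrium problems and monotone variational inequalities [4, 5].

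Let $C$ be a nonempty closed convex set and let $T=R_l\cdots R_1$ be a product of resolvents with ranges in $C$. Starting from $x_1\in C_1=C$, consider the iteration
$$\begin{cases}C_{n+1}=\{z\in C_n:\phi(z,Tx_n)\le\phi(z,x_n)\},\\ x_{n+1}=\Pi_{C_{n+1}}x_1 .\end{cases}\tag{1.2}$$
It is *well defined* if every $C_n$ is nonempty, and otherwise it *breaks down*. This is the method of Saewan, Kumam and Cho [5, Theorem 3.1] with constant parameters. They proved strong convergence when the factors have a common fixed point.

For bounded $C$, this hypothesis is known to be unnecessary in two cases. If $l=1$, a fixed point exists by a theorem of Kohsaka and Takahashi [2]. If $E$ is a Hilbert space, then $T$ is nonexpansive and has a fixed point by Browder's theorem [6], and (1.2) converges to one by the result of Takahashi, Takeuchi and Kubota [7].

In Hilbert spaces, fixed points of the product are the usual substitute for common solutions of an inconsistent system. They were studied for projections by Cheney and Goldstein [8] and Gubin, Polyak and Raik [9], and for two resolvents by Bauschke, Combettes and Reich [10]; see also [11, 12]. The Banach space results on several such mappings that we know of, for example [5, 13, 14], assume a common fixed point.

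We ask how much of the Hilbert space theory holds for two or more factors in $E$. An *approximate fixed point sequence* of $T$ is a sequence with $x_n-Tx_n\to0$. We say that $E$ has *property* (FP) if $\Pi_K\Pi_L$ has a fixed point for all nonempty bounded closed convex sets $K,L\subset E$.

Theorem 3.1 shows that (1.2) can break down, with two factors and bounded $C$, whenever $E$ is not a Hilbert space. Theorem 3.2 gives a fixed point theorem for products with bounded range when $J$ is weakly sequentially continuous. It also shows that this continuity is necessary and sufficient for bounded approximate fixed point sequences always to yield fixed points. For uniformly convex $E$, Theorem 3.3 shows that the same continuity is equivalent to (FP) for $\ell_2(E)$, and that (FP) for $E$ forces every infinite-dimensional closed subspace to contain $\ell_2$.

Together with Section 4, these results separate four classes of spaces. In the table, $1<p<\infty$, $p\ne 2$, and $T$ runs over all finite products of resolvents with ranges in a bounded closed convex set.

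| Space | (1.2) is always well defined | $T$ always has a fixed point | $T$ always has approximate fixed points |
|---|---|---|---|
| $\ell_2$ | yes | yes | yes |
| $\ell_2(\ell_p^2)$ | no | yes | yes |
| $\ell_p$ | no | no | yes |
| $L_p[0,1]$ | no | no | no |

## 2 Preliminaries

We use the following standard facts [1, 15].

(J1) $E$ is reflexive, and $E^*$ is smooth and uniformly convex.

(J2) $J$ is a strictly monotone bijection with $J(tx)=tJx$ for $t\in\mathbb R$. The mappings $J$ and $J^{-1}$ are the derivatives of $\frac12\|\cdot\|^2$ on $E$ and $E^*$.

(J3) $J$ is uniformly continuous on bounded sets and $J^{-1}$ is continuous. If $E$ is uniformly convex, then $J^{-1}$ is also uniformly continuous on bounded sets.

(J4) A point $y\in K$ equals $\Pi_Kx$ if and only if $\langle z-y,Jx-Jy\rangle\le0$ for all $z\in K$. In that case $\phi(z,y)+\phi(y,x)\le\phi(z,x)$ for all $z\in K$.

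(J5) $(\|x\|-\|y\|)^2\le\phi(x,y)\le 2\langle x-y,Jx-Jy\rangle$.

For $0\neq w\in E^*$ and $c\in\mathbb R$, let $H(w,c)=\{y:\langle y,w\rangle=c\}$. By (J4), a point $y$ of this hyperplane is the generalized projection of $x$ onto it exactly when $Jx-Jy\in\mathbb Rw$.

**Lemma 2.1** (Kamimura and Takahashi [16]) *If $\{a_n\}$ and $\{b_n\}$ are bounded sequences in a smooth and uniformly convex Banach space and $\phi(a_n,b_n)\to0$, then $a_n-b_n\to0$.*

Applying this lemma in $E^*$ and using (J3), we obtain, for bounded sequences in $E$,
$$\phi(a_n,b_n)\to0\ \Longrightarrow\ Ja_n-Jb_n\to0,\qquad \phi(a,b_n)\to0\ \Longrightarrow\ b_n\to a.\tag{2.1}$$

**Lemma 2.2** (Kakutani [17]) *A real Banach space of dimension at least three is a Hilbert space if each of its two-dimensional subspaces is the range of a linear projection of norm one.*

**Lemma 2.3** (Danskin [18]) *Let $Z$ be compact, and let $F$ and $\partial_\theta F$ be continuous on $Z\times[0,\pi]$. If each $F(\cdot,\theta)$ has a unique maximizer $z(\theta)$, then $\theta\mapsto\max_ZF(\cdot,\theta)$ is continuously differentiable, with derivative $\partial_\theta F(z(\theta),\theta)$.*

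The next two lemmas follow from routine monotonicity and projection arguments.

**Lemma 2.4** *Let $R$ be a resolvent.*

(1) *$R$ is continuous and bounded on bounded sets. If $E$ is uniformly convex, then $R$ is uniformly continuous on bounded sets.*

(2) *Suppose that $y_n=Rx_n\rightharpoonup y$, $Jx_n\rightharpoonup\xi$ and $Jy_n\rightharpoonup\eta$. Put $z=RJ^{-1}(Jy+\xi-\eta)$. Then*
$$\liminf_{n\to\infty}\langle y_n-y,Jx_n-Jy_n\rangle\ge\langle y-z,Jy-Jz\rangle\ge0 .$$

*Proof* By (1.1) and (J5),
$$(\|Rx\|-\|Ry\|)^2\le\phi(Rx,Ry)\le2\|Rx-Ry\|\,\|Jx-Jy\|.$$
Taking $y=0$ gives boundedness. The continuity statements follow from (J3), (2.1) and Lemma 2.1.

For (2), apply (1.1) to $x_n$ and $J^{-1}(Jy+\xi-\eta)$:
$$\begin{aligned}0&\le\langle y_n-z,(Jx_n-Jy_n)-(Jy+\xi-\eta-Jz)\rangle\\&=\langle y_n-y,Jx_n-Jy_n\rangle-\langle y-z,Jy-Jz\rangle+o(1).\end{aligned}$$
This gives the assertion. □

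**Lemma 2.5** *If $C$ is bounded and (1.2) is well defined, then $\{x_n\}$ converges strongly to a fixed point of $T$ lying in every $C_n$.*

*Proof* The sets $C_n$ are closed, convex and decreasing. By (J4),
$$\phi(x_m,x_n)\le\phi(x_m,x_1)-\phi(x_n,x_1),\quad m\ge n.$$
Thus the bounded sequence $\{\phi(x_n,x_1)\}$ is nondecreasing, and $\{Jx_n\}$ is Cauchy by (2.1). Hence $x_n\to \bar x\in\bigcap_nC_n$. Since $\phi(\bar x,Tx_n)\le\phi(\bar x,x_n)\to0$ and $T$ is continuous, $T\bar x=\bar x$. □

We now show that a weak discontinuity of $J$ can be detected by projecting onto a hyperplane.

**Lemma 2.6** *Let $\Lambda\subset E^*$ be a two-dimensional subspace, let $x\in E$ and let $\{x_n\}$ be bounded. Suppose that*
$$\langle\Pi_{H(w,c)}x_n-\Pi_{H(w,c)}x,g\rangle\to0,\quad\forall w\in\Lambda\setminus\{0\},\ g\in\Lambda,\ c\in\mathbb R .$$
*Then $\langle z,Jx_n-Jx\rangle\to0$ whenever $Jz\in\Lambda$.*

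*Proof* We may assume that $\|z\|=1$. Complete $w_0=Jz$ to a basis $w_0,w_1$ of $\Lambda$ and put
$$w(\theta)=(\cos\theta)w_0+(\sin\theta)w_1,\qquad \eta_n=Jx_n-Jx,\qquad\psi(y)=\tfrac12\|y\|^2-\langle y,Jx\rangle .$$
Fix $r>\|x\|$. The convex set $D=\{\psi\le r^2/2\}$ is weakly compact and lies between the balls of radii $r-\|x\|$ and $r+2\|x\|$ about $0$.

Let $c(\theta)$ be the maximum of $w(\theta)$ on $D$, and let $H_\theta=H(w(\theta),c(\theta))$. Since $\psi\ge r^2/2$ on $H_\theta$, this maximum is attained only at $y(\theta)=\Pi_{H_\theta}x$. Lemma 2.3 gives $c'(\theta)=\langle y(\theta),w'(\theta)\rangle$.

Put $y_n(\theta)=\Pi_{H_\theta}x_n$ and write $Jy_n(\theta)=Jx_n+\lambda_n(\theta)w(\theta)$. Since $\phi(y_n(\theta),x_n)\le\phi(y(\theta),x_n)$, both $y_n(\theta)$ and $\lambda_n(\theta)$ are bounded uniformly in $n$ and $\theta$. By the Fenchel-Young inequality,
$$V_n(\theta):=\min_{y\in H_\theta}\{\psi(y)-\langle y,\eta_n\rangle\}=\max_{\lambda\in\mathbb R}\big\{\lambda c(\theta)-\tfrac12\|Jx_n+\lambda w(\theta)\|^2\big\},$$
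and the extrema are attained only at $y_n(\theta)$ and $\lambda_n(\theta)$. Hence Lemma 2.3 gives
$$V_n'(\theta)=\lambda_n(\theta)\langle y(\theta)-y_n(\theta),w'(\theta)\rangle .$$
By the hypothesis and dominated convergence, $V_n(\pi)-V_n(0)\to0$. Moreover,
$$V_n(0)\le \tfrac{r^2}2-\langle y(0),\eta_n\rangle,\qquad V_n(\pi)\ge\tfrac{r^2}2-\langle y_n(\pi),\eta_n\rangle .$$
Therefore
$$\limsup_{n\to\infty}\langle y(0)-y_n(\pi),\eta_n\rangle\le0.\tag{2.2}$$

Now let $r\to\infty$. We have
$$Jy_n(\pi)=Jx_n-\lambda_n(\pi)w_0,\qquad\langle y_n(\pi),-w_0\rangle=c(\pi)=r+O(1).$$
Thus $|\lambda_n(\pi)|\to\infty$ uniformly in $n$. Continuity of $J^{-1}$ at $-w_0$ gives $y_n(\pi)/\lambda_n(\pi)\to-z$, and then $\lambda_n(\pi)/r\to1$. So $y_n(\pi)/r\to-z$ uniformly in $n$. In the same way, $y(0)/r\to z$.

Dividing (2.2) by $r$ and using the boundedness of $\{\eta_n\}$, we get $\limsup_n\langle z,\eta_n\rangle\le0$. The same argument applies to $-z$. □

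The next lemma is our main construction. It was suggested by Kakutani's mapping of the Hilbert ball without fixed points [19], in which points drift along a weakly convergent sequence while the weak limit is moved away.

**Lemma 2.7** *Let $w,g\in E^*$ be linearly independent, let $H=H(w,c)$ and $\beta\in\mathbb R$, and put*
$$\mu(v)=\langle\Pi_Hv,g\rangle-\beta .$$
*Let $x\in E$ and let $\{u_k\}\subset\ker w\cap\ker g$ be weakly null, with $\mu(x)<0<\mu(x+u_k)$ for all $k$.*

(1) *If $\mu>0$ on every segment $[x+u_k,x+u_{k+1}]$, then $E$ fails* (FP).

(2) *In any case, there are nonempty closed convex sets $K,L$ such that $\Pi_K\Pi_L$ has a bounded approximate fixed point sequence but no fixed point.*

*Proof* We have $x\notin H$, since otherwise $\mu(x+u_k)=\mu(x)$. Changing the signs of $w$ and $c$ if necessary, we assume that $\langle x,w\rangle>c$. Choose $e,e'\in E$ with
$$\langle e,w\rangle=\langle e',g\rangle=1,\qquad\langle e,g\rangle=\langle e',w\rangle=0.$$

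Step 1. We define $L$ and describe the fixed points. Let
$$L=\big\{y:\langle y,w\rangle+\tfrac12(\langle y,g\rangle-\beta)^2\le c\big\}.$$
For $v$ with $\langle v,w\rangle>c$, put $y=\Pi_Lv$ and $t=t(v)=\langle y,g\rangle-\beta$. Then $y$ is a boundary point of $L$, and (J4) gives
$$Jv-Jy=\lambda(w+tg)\quad\text{for some }\lambda>0.\tag{2.3}$$

We claim that $t(v)$ and $\mu(v)$ have the same sign, and vanish together. The point $y'=\Pi_Hv$ is also the generalized projection of $v$ onto the half-space $\{\langle\cdot,w\rangle\le c\}$, which contains $L$. Hence $\langle y-y',Jv-Jy'\rangle\le0$. If $t\mu(v)\le0$, then also
$$\langle y'-y,Jv-Jy\rangle=\lambda\big(t\mu(v)-t^2/2\big)\le0 .$$
Adding the two inequalities gives $y=y'$ by strict monotonicity. Thus $t=\mu(v)$, and both are zero. This proves the claim.

If $K\subset\{\langle\cdot,w\rangle>c\}$ is nonempty, closed and convex, then (J4) and (2.3) show that, for $v\in K$,
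$$\Pi_K\Pi_Lv=v\iff v\text{ minimizes }w+t(v)g\text{ on }K.\tag{2.4}$$

Step 2. We prove (1). Since $\mu$ is continuous and segments are compact, we can choose $q_k$ strictly decreasing to $0$ so that the points
$$v_k=x+u_k+q_k^2e+q_ke'$$
satisfy $\mu>0$ on $\Gamma=\bigcup_k[v_k,v_{k+1}]$. Let
$$K=\Big\{x+\sum_k\alpha_k(v_k-x):\alpha_k\ge0,\ \sum_k\alpha_k\le1\Big\}.\tag{2.5}$$
Since $v_k\rightharpoonup x$, the mapping $\alpha\mapsto\sum_k\alpha_k(v_k-x)$ is weak*-to-weak continuous on $\ell_1$. Thus $K$ is weakly compact and convex. For $v\in K$,
$$\langle v-x,w+tg\rangle=\sum_k\alpha_k(q_k^2+tq_k).$$
If $t\ge0$, the only minimizer of $w+tg$ on $K$ is $x$. If $t<0$, the sequence $q_k^2+tq_k$ has a negative minimum, attained at one index or at two adjacent indices. All minimizers then lie in $\Gamma$.

Suppose that $v$ is a fixed point. If $t(v)\ge0$, then $v=x$ by (2.4), although $t(x)<0$. If $t(v)<0$, then $v\in\Gamma$, where $t>0$. So there is no fixed point. Intersecting $L$ with a closed ball containing $\Pi_L(K)$ does not change $\Pi_L$ on $K$, and (1) follows.

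Step 3. We construct $K$ for (2). Shorten each $u_k$ so that $a_k=x+u_k$ satisfies $\mu(a_k)=0$ and $\mu<0$ on $[x,a_k)$. Let $\varepsilon_k>0$ be numbers to be specified in Step 4. Put
$$u'_{2k-1}=0,\qquad u'_{2k}=\theta_ku_k,\qquad v_j=x+u'_j+q_j^2e-q_je'.$$
Choose first $\theta_k\in(0,1)$ close to $1$, and then $q_j$ strictly decreasing to $0$, so that $\|a_k-v_{2k}\|\le\varepsilon_k$ and $\mu<0$ on $\Gamma=\bigcup_j[v_j,v_{j+1}]$. Let $K_0$ be the set (2.5) for these points. As in Step 2, for $t\ge0$ all minimizers of $w+tg$ on $K_0$ lie in $\{x\}\cup\Gamma$.

The weakly null sequence $\{u_k\}$ is not norm null, because $\mu(a_k)=0>\mu(x)$. So $\ker w\cap\ker g$ is infinite-dimensional and contains a normalized basic sequence $\{f_i\}$. Let
$$M=\Big\{\sum_i\gamma_i(f_i+4^{-i}e+2^{-i}e'):\gamma_i\ge0,\ \sum_i\gamma_if_i\text{ converges}\Big\}.$$
This is the image of the positive cone of $\{f_i\}$ under an isomorphic embedding, so it is a closed convex cone. The functional $w+tg$ is positive on $M\setminus\{0\}$ when $t\ge0$, and is unbounded below on $M$ when $t<0$.

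The set $K=K_0+M$ is closed and convex. By (2.4), a fixed point $v$ of $\Pi_K\Pi_L$ would satisfy $t(v)\ge0$ and hence lie in $\{x\}\cup\Gamma$. But $t<0$ on that set. So there is no fixed point.

Step 4. We make $\{a_k\}$ an approximate fixed point sequence. Put $y_k=\Pi_La_k$ and $b_k=\Pi_Ky_k$. Since $t(a_k)=0$, the functional $Ja_k-Jy_k$ is a positive multiple of $w$. Also $\langle a_k-b_k,w\rangle\le0$. By (J5) and (J4),
$$\begin{aligned}\tfrac12\phi(a_k,b_k)&\le\langle a_k-b_k,Ja_k-Jb_k\rangle\le\langle a_k-b_k,Jy_k-Jb_k\rangle\\&\le\langle a_k-v_{2k},Jy_k-Jb_k\rangle\le\varepsilon_k(\|x\|+3\|y_k\|).\end{aligned}$$
The last inequality uses $\|b_k\|\le\|x\|+2\|y_k\|$, which follows from $\phi(b_k,y_k)\le\phi(x,y_k)$. The points $a_k$ and $y_k$ do not depend on $K$. By (2.1), we can therefore choose $\varepsilon_k$ in advance so that $\|a_k-b_k\|\le1/k$. □

**Lemma 2.8** *Suppose that $E$ is also uniformly convex.*

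(1) *The mapping $(x,w,c)\mapsto\Pi_{H(w,c)}x$ is uniformly continuous when $\|w\|=1$ and $x,c$ range over bounded sets.*

(2) *If $E$ has* (FP), *then for every $x\in E$, $g\in E^*$, closed hyperplane $H$ and weakly null sequence $\{u_k\}$,*
$$\liminf_{k\to\infty}\ \min_{u\in[u_k,u_{k+1}]}\langle\Pi_H(x+u)-\Pi_Hx,g\rangle\le0 .$$

*Proof* (1) Let $y=\Pi_{H(w,c)}x$ and $Jy=Jx+\lambda w$, and use primes for a second set of data. The quantities $y,y',\lambda,\lambda'$ stay bounded, and
$$\langle y-y',Jy-Jy'\rangle=\langle y-y',Jx-Jx'\rangle+\lambda\langle y-y',w\rangle-\lambda'\langle y-y',w'\rangle .$$
Here $\langle y-y',w\rangle=c-c'+\langle y',w'-w\rangle$, and similarly for $w'$. Now apply (J3), (J5) and Lemma 2.1.

(2) Suppose that the lower limit is positive for $H=H(w,c)$. Then $g$ is not a multiple of $w$. Adding a norm null sequence to $\{u_k\}$, we may assume that $u_k\in\ker w\cap\ker g$. By (1), this does not change the lower limit. After discarding finitely many terms, Lemma 2.7(1) applies with $\beta$ slightly larger than $\langle\Pi_Hx,g\rangle$. This contradicts (FP). □

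## 3 Main results

**Theorem 3.1** *Let $E$ be a uniformly smooth and strictly convex Banach space with the Kadec-Klee property. The following are equivalent.*

(a) *$E$ is a Hilbert space.*

(b) *The iteration (1.2) is well defined for every nonempty bounded closed convex set $C$, every finite product $T$ of resolvents with ranges in $C$, and every $x_1\in C$.*

*If* (a) *fails, a counterexample to* (b) *is given by the resolvents of $N_L-b$ and $N_K+b$ for two segments $K,L$ and some $b\in E^*$. Their product has exactly one fixed point. If $\dim E\ge3$, one can take $b=0$, so that $T=\Pi_K\Pi_L$.*

*Proof* In a Hilbert space, $T$ is nonexpansive and has a fixed point in $C$ [6]. This point lies in every $C_n$, so (b) holds. Now assume that $E$ is not a Hilbert space. The construction has three steps.

Step 1. We find $y,u,z\in E$ and $w\in E^*$, with $u\ne0$, such that
$$\langle u,w\rangle=\langle z,w\rangle=\langle z,Ju\rangle=0<\langle z,J(y+u)-Jy\rangle,\tag{3.1}$$
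where $w=Jy$ if $\dim E\ge3$ and $w=0$ if $\dim E=2$.

Let $\dim E\ge3$, and suppose that $J(y+u)\in\operatorname{span}\{Jy,Ju\}$ whenever $\langle u,Jy\rangle=0$. Every two-dimensional subspace $Y$ has a basis $y,u$ of this kind, and homogeneity gives $J(Y)\subset\operatorname{span}\{Jy,Ju\}$. For $a\in Y$ and $a'\in N=\ker Jy\cap\ker Ju$,
$$\|a\|^2=\langle a+a',Ja\rangle\le\|a+a'\|\,\|a\|.$$
Thus $E=Y\oplus N$ and the projection onto $Y$ has norm one. This contradicts Lemma 2.2. Hence $J(y+u)\notin\operatorname{span}\{Jy,Ju\}$ for some nonzero $y,u$ with $\langle u,Jy\rangle=0$, and a suitable $z$ exists.

Let $\dim E=2$, and suppose that $J(y+u)-Jy\in\mathbb RJu$ for all $y,u$. For independent $y,u$, we get
$$J(y+u)-Jy-Ju\in\mathbb RJu\cap\mathbb RJy=\{0\}.$$
Thus $J$ is linear and the parallelogram law holds, a contradiction. This again gives (3.1).

Step 2. We choose the direction of $K$. Put $\zeta=J(y+u)-Jy+w$. Then $\langle u,\zeta\rangle>0$ and $\langle z,\zeta\rangle>0$. For $v=u+\varepsilon z$,
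$$\langle v,\zeta\rangle\langle u,Jv\rangle-\langle u,\zeta\rangle\|v\|^2=\varepsilon\big(\langle z,\zeta\rangle\langle u,Jv\rangle-\langle u,\zeta\rangle\langle z,Jv\rangle\big).$$
The expression in parentheses tends to $\langle z,\zeta\rangle\|u\|^2>0$ as $\varepsilon\to0$. So, for small $\varepsilon>0$, the vectors $u,v$ are independent and
$$\langle u,Jv\rangle>0,\qquad\langle v,\zeta\rangle\langle u,Jv\rangle>\langle u,\zeta\rangle\|v\|^2>0.\tag{3.2}$$

If $\dim E\ge3$, subtract a small positive multiple of $y$ from $v$. If $\dim E=2$, replace $w$ by a small functional that vanishes at $u$ and is negative at $v$, and change $\zeta$ accordingly. In both cases (3.2) is preserved and
$$\langle u,w\rangle=0>\langle v,w\rangle .$$
Rescale so that $\|v\|=1$.

Step 3. We construct the example. Put $b=Jy-w$ and $L=[y,y+u]$. The resolvent of $N_L-b$ is $R_1x=\Pi_LJ^{-1}(Jx+b)$. Thus $R_1x=y+\sigma u$, where $\sigma$ minimizes on $[0,1]$ a strictly convex function with derivative
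$$\langle u,J(y+\sigma u)-Jy\rangle-\langle u,Jx\rangle .$$
In particular, $R_1x$ depends only on $\langle u,Jx\rangle$. Also $R_10=y$, and $R_1x=y+u$ when $\langle u,Jx\rangle\ge\langle u,\zeta\rangle$.

Consider the continuous function $f(t)=\langle v,JR_1(tv)-b\rangle$. We have $f(0)=\langle v,w\rangle<0$. By (3.2), $f(t)=t$ at $t=\langle v,\zeta\rangle>0$. Let $t_0$ be the least positive solution of $f(t)=t$, so that $f(t)<t$ on $[0,t_0)$. Put
$$x_1=\frac{t_0\langle u,Jv\rangle}{\|u\|^2}\,u .$$
Then $\langle u,Jx_1\rangle=\langle u,J(t_0v)\rangle$, and so $R_1x_1=R_1(t_0v)$. Since $u,v$ are independent and $E$ is strictly convex, $\|x_1\|<t_0$.

Choose $s$ with $\|x_1\|<s<t_0$, put $K=[0,sv]$, and let $R_2$ be the resolvent of $N_K+b$. Explicitly,
$$R_2a=\min\{s,\max\{0,\langle v,Ja-b\rangle\}\}\,v .$$
The only fixed point of $T=R_2R_1$ is therefore $0$, and $Tx_1=sv$.

Let $C$ be any bounded closed convex set containing $K$, $L$ and $x_1$. Since
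$$\phi(0,Tx_1)=s^2>\|x_1\|^2=\phi(0,x_1),$$
we have $0\notin C_2$. By Lemma 2.5, the iteration breaks down. □

In the notation of [5, Theorem 3.1], this example has $l=2$, $m=1$, $f_1=0$, $A_1=0$ and all parameters equal to $1$. It has a fixed point, which the method cuts off. We next ask when a fixed point exists at all.

**Theorem 3.2** *Let $E$ be a uniformly smooth and strictly convex Banach space with the Kadec-Klee property. The following are equivalent.*

(a) *$J$ is weakly sequentially continuous.*

(b) *For every finite product $T$ of resolvents, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.*

(c) *Every product of two generalized projections that has a bounded approximate fixed point sequence has a fixed point.*

*If these conditions hold, then every finite product of resolvents with bounded range has a fixed point.*

*Proof* Assume (a) in Steps 1-3.

Step 1. We prove an inequality for a single resolvent. As in Gossez and Lami Dozo [20], for $u_n\rightharpoonup0$ and $a\in E$,
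$$\|a+u_n\|^2-\|u_n\|^2=2\int_0^1\langle a,J(sa+u_n)\rangle\,ds\to\|a\|^2.\tag{3.3}$$
Suppose that $x_n\rightharpoonup x$, $y_n=Rx_n\rightharpoonup y$, $\|x_n-x\|^2\to d$ and $\|y_n-y\|^2\to d'$. By (a) and (3.3),
$$\langle x_n-x,Jx_n\rangle\to d,\qquad\langle y_n-y,Jy_n\rangle\to d'.$$
The subgradient inequality and (3.3) give
$$2\langle (x+y_n-y)-x_n,Jx_n\rangle\le\|x+y_n-y\|^2-\|x_n\|^2\to d'-d .$$
Hence $\limsup_n2\langle y_n-y,Jx_n-Jy_n\rangle\le d-d'$. By (a), the point $z$ in Lemma 2.4(2) is $Rx$. Therefore
$$2\langle y-Rx,Jy-JRx\rangle\le d-d'.\tag{3.4}$$

Step 2. We show that, for $T=R_l\cdots R_1$,
$$x_n\rightharpoonup x,\quad Tx_n\rightharpoonup x,\quad\limsup_n(\|x_n\|-\|Tx_n\|)\le0\quad\Longrightarrow\quad Tx=x.\tag{3.5}$$
Put $x_n^0=x_n$ and $x_n^j=R_jx_n^{j-1}$. Pass to a subsequence along which $x_n^j\rightharpoonup x^j$ and $\|x_n^j-x^j\|^2\to d_j$ for every $j$. Then $x^0=x^l=x$, and (3.3) gives $d_0\le d_l$. Summing (3.4), we obtain
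$$2\sum_{j=1}^l\langle x^j-R_jx^{j-1},Jx^j-JR_jx^{j-1}\rangle\le d_0-d_l\le0 .$$
Thus $x^j=R_jx^{j-1}$ for every $j$. This proves (3.5), and (b) follows.

Step 3. We find a fixed point when $T(E)$ is bounded. Since $T$ is continuous, it leaves some separable closed subspace $Y$ invariant. Let $\{Y_n\}$ be an increasing sequence of finite-dimensional subspaces with union dense in $Y$.

By (J4), $\|\Pi_{Y_n}a\|\le\|a\|$ for all $a$. Brouwer's theorem therefore gives $x_n=\Pi_{Y_n}Tx_n$. Then $\|x_n\|\le\|Tx_n\|$, and $Jx_n-JTx_n$ vanishes on $Y_n$. Along a subsequence, $x_n\rightharpoonup x$ and $Tx_n\rightharpoonup y$ with $x,y\in Y$. By (a), $Jx-Jy$ vanishes on $Y$, so $x=y$. Now (3.5) gives $Tx=x$.

Step 4. We prove the remaining implications. By reflexivity, (b) implies (c). Suppose that (a) fails. There are $x,z\in E$ and $u_n\rightharpoonup0$ such that
$$\langle z,J(x+u_n)-Jx\rangle\not\to0.$$
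Choose a two-dimensional subspace $\Lambda\subset E^*$ containing $Jz$. By (J3), we may add a norm null sequence to $\{u_n\}$ and assume that $\Lambda$ annihilates every $u_n$.

By Lemma 2.6, there are $w,g\in\Lambda$, $H=H(w,c)$ and $\delta>0$ such that, along a subsequence,
$$\langle\Pi_H(x+u_n)-\Pi_Hx,g\rangle>\delta .$$
Necessarily $w$ and $g$ are independent. Lemma 2.7(2), with $\beta=\langle\Pi_Hx,g\rangle+\delta$, shows that (c) fails. □

The sets produced in Step 4 are unbounded. We now turn to bounded sets. If $E$ is uniformly convex and uniformly smooth, then so are $\ell_2(E)$ and $L_2([0,1];E)$, by Day's theorem [21] and duality. Their duality mappings act coordinatewise and pointwise, respectively.

**Theorem 3.3** *Let $E$ be a uniformly convex and uniformly smooth Banach space.*

(1) *The space $\ell_2(E)$ has* (FP) *if and only if the normalized duality mapping of $E$ is weakly sequentially continuous.*

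(2) *If $E$ has* (FP), *then for every $\varepsilon>0$, each infinite-dimensional closed subspace of $E$ contains a subspace $(1+\varepsilon)$-isomorphic to $\ell_2$.*

*Proof* If $J$ is weakly sequentially continuous, then so is the duality mapping of $\ell_2(E)$, and Theorem 3.2 gives (FP). Steps 1 and 2 prove the converse, and Steps 3 and 4 prove (2).

Step 1. Suppose that $J$ is not weakly sequentially continuous. We construct a weakly null polygonal path in $\ell_2(E)$. By Lemma 2.6, there are $x\in E$, $u_n\rightharpoonup0$ and a hyperplane $H$ such that $\Pi_H(x+u_n)$ does not converge weakly to $\Pi_Hx$. Put
$$b=Jx-J\Pi_Hx,\qquad\tau_\lambda a=J^{-1}(Ja-\lambda b).$$
Then $\tau_1x=\Pi_Hx$, and $\tau_1(x+u_n)$ is the generalized projection of $x+u_n$ onto the hyperplane parallel to $H$ through $\tau_1(x+u_n)$. If $\tau_1(x+u_n)\rightharpoonup\tau_1x$, Lemma 2.8(1) would give $\Pi_H(x+u_n)\rightharpoonup\Pi_Hx$.

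Hence there are $g\in E^*$ and $\delta>0$ such that the function
$$\nu(u)=\langle\tau_1(x+u)-\tau_1x,g\rangle$$
satisfies $|\nu(u_n)|\ge\delta$ along a subsequence. Replace $u_n$ by the first point of $[0,u_n]$ at which $|\nu|=\delta$. After passing to a further subsequence and possibly changing the sign of $g$, we have $\nu(u_n)=\delta$ and $|\nu|\le\delta$ on $[0,u_n]$.

Let $\{U_k\}\subset\ell_2(E)$ be the weakly null sequence
$$(u_1,u_2,u_3),\ (0,u_2,u_3),\ (u_4,u_2,u_3),\ (u_4,0,u_3),\ (u_4,u_5,u_3),\ (u_4,u_5,0),\ (u_4,u_5,u_6),\ \dots,$$
where all later coordinates are zero. Only one coordinate changes at each step. Thus every point $U=(u^1,u^2,u^3)$ of a segment $[U_k,U_{k+1}]$ satisfies
$$\nu(u^1)+\nu(u^2)+\nu(u^3)\ge\delta.\tag{3.6}$$

Step 2. We approximate the sum in (3.6) by means of a hyperplane projection. Fix a unit vector $e\in E$. For $\rho>0$, put
$$X=(x,x,x,\rho e),\quad W=(b,b,b,\rho Je),\quad G=(g,g,g,0),\quad\widetilde H=H(W,3\langle\tau_1x,b\rangle).$$
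Then
$$\Pi_{\widetilde H}(X+U)=\big(\tau_\lambda(x+u^1),\tau_\lambda(x+u^2),\tau_\lambda(x+u^3),(1-\lambda)\rho e\big),$$
where $\lambda$ solves
$$\sum_{i=1}^3\langle\tau_\lambda(x+u^i)-\tau_1x,b\rangle+(1-\lambda)\rho^2=0 .$$
The left side is continuous and strictly decreasing in $\lambda$. The sum is bounded uniformly for $\lambda\in[0,2]$ and $U$ on our segments. Hence $\lambda=1+O(\rho^{-2})$ uniformly as $\rho\to\infty$. For $U=0$, we have $\lambda=1$.

By (J3) and (3.6), for large $\rho$,
$$\langle\Pi_{\widetilde H}(X+U)-\Pi_{\widetilde H}X,G\rangle\ge\delta/2$$
on all the segments. Lemma 2.8(2) shows that $\ell_2(E)$ fails (FP).

Step 3. Suppose now that $E$ has (FP). We construct weakly null sequences with small steps. Property (FP) passes to closed subspaces, because the restriction of $\phi$ to a subspace is the functional $\phi$ of that subspace. We may therefore assume that $E$ is separable and infinite-dimensional.

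Choose a dense sequence of quadruples $(a_i,w_i,c_i,g_i)$ in $E\times\{w\in E^*:\|w\|=1\}\times\mathbb R\times E^*$. Put
$$\mu_i(u)=\langle\Pi_{H(w_i,c_i)}(a_i+u)-\Pi_{H(w_i,c_i)}a_i,g_i\rangle,$$
and let $\omega_i$ be the modulus of uniform continuity of $\mu_i$ on the ball of radius $2$.

Take a normalized weakly null sequence $\{e_n\}$. As in Brunel and Sucheston [22], Ramsey's theorem and diagonalization give a subsequence for which
$$\ell(k)=\lim\|e_{n_1}+\dots+e_{n_k}\|$$
exists for every $k$, the limit being taken over $n_1<\dots<n_k$ as $n_1\to\infty$. We have $\ell(1)=1$, and for fixed $a$,
$$\|a+e_n\|^2=\|a\|^2+\phi(a+e_n,a)+o(1).$$
Thus $\ell(k)$ is nondecreasing. If it were bounded, Lemma 2.1 would give $\delta>0$ with $\ell(k+1)^2\ge\ell(k)^2+\delta$ for all $k$, which is impossible. Hence $\ell(k)\to\infty$.

Passing to a further subsequence, we may assume that all the limits
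$$m_{i,k}=\lim\mu_i\big((e_{n_1}+\dots+e_{n_k})/\ell(k)\big)$$
exist in the same sense. For fixed $k$, the vectors
$$u_{k,j}=(e_{j+1}+\dots+e_{j+k})/\ell(k)$$
converge weakly to $0$ as $j\to\infty$, their norms tend to $1$, and $\|u_{k,j+1}-u_{k,j}\|\le2/\ell(k)$. Applying Lemma 2.8(2) with $g_i$ and with $-g_i$, we obtain
$$|m_{i,k}|\le\omega_i\big(2/\ell(k)\big).\tag{3.7}$$

Step 4. We extract a copy of $\ell_2$. Choose $u_k=u_{k,j_k}$ with $j_k$ so large that
$$|\|u_k\|-1|\le\tfrac1k,\qquad|\langle u_k,g_i\rangle|\le\tfrac1k,\qquad|\mu_i(u_k)-m_{i,k}|\le\tfrac1k\qquad(i\le k).$$
Then $u_k\rightharpoonup0$, and $\mu_i(u_k)\to0$ for every $i$ by (3.7). By density and Lemma 2.8(1), $\Pi_H(x+u_k)\rightharpoonup\Pi_Hx$ for every $x$ and every closed hyperplane $H$. Lemma 2.6 gives $J(x+u_k)\rightharpoonup Jx$ for every $x$.

The computation in (3.3) and homogeneity now yield
$$\|x+tu_k\|^2\to\|x\|^2+t^2,\quad\forall x\in E,\ t\in\mathbb R .$$
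By equicontinuity, the convergence is uniform on compact sets.

We finish with the usual extraction argument (compare [23]). Given $\varepsilon_n\in(0,1)$, choose $k_n$ inductively so that
$$(1-\varepsilon_n)(\|x\|^2+t^2)\le\|x+tu_{k_n}\|^2\le(1+\varepsilon_n)(\|x\|^2+t^2)$$
for all $x\in\operatorname{span}\{u_{k_1},\dots,u_{k_{n-1}}\}$ and $t\in\mathbb R$. If $\sum_n\varepsilon_n$ is small enough, $\{u_{k_n}\}$ is $(1+\varepsilon)$-equivalent to the unit vector basis of $\ell_2$. □

## 4 Applications

We apply the results to classical spaces. Throughout this section, $1<p<\infty$, $p\ne2$ and $1/p+1/q=1$.

**Corollary 4.1** *Let $E$ be one of the following:*

(1) *a uniformly convex and uniformly smooth space containing an isomorphic copy of $\ell_p$, such as $\ell_p$ or $L_p[0,1]$ with any equivalent norm of this kind;*

(2) *$L_2([0,1];X)$, where $X$ is uniformly convex, uniformly smooth and not a Hilbert space.*

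*Then there are nonempty bounded closed convex sets $K,L\subset E$ such that $T=\Pi_K\Pi_L$ has no fixed point. No orbit of $T$ converges strongly. For every bounded closed convex $C\supset K\cup L$, the iteration (1.2) breaks down from every initial point.*

*Proof* In case (1), apply Theorem 3.3(2) and the fact that $\ell_p$ contains no copy of $\ell_2$.

In case (2), $E$ is isometric to $\ell_2(E)$. If $E$ had (FP), its duality mapping would be weakly sequentially continuous by Theorem 3.3(1). Let $\{r_n\}$ be the Rademacher functions and let $a,b\in X$. Since $a+r_nb\rightharpoonup a$, we would get
$$J_X(a+b)+J_X(a-b)=2J_Xa .$$
Then $J_X$ would be linear and $X$ would be a Hilbert space.

The last two assertions follow from the continuity of $T$ and Lemma 2.5. □

Taking $X=\ell_p^2$ with $p$ close to $2$, we see that (FP) fails for norms arbitrarily close to a Hilbert norm. In contrast, $\ell_2(\ell_p^2)$ has a weakly sequentially continuous duality mapping, so Theorem 3.2 applies to it.

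In $\ell_p$, approximate fixed points still exist.

**Theorem 4.2** *Let $T$ be a finite product of resolvents in $\ell_p$, with its usual norm, and suppose that $T$ has bounded range. Then $\theta T$ has a fixed point for every $\theta\in(0,1)$. In particular, $\inf_x\|x-Tx\|=0$.*

*Proof* Let $T=R_l\cdots R_1$, and let $P_n$ be the projection of $\ell_q$ onto the first $n$ coordinates. Brouwer's theorem gives a bounded sequence with $Jx_n=\theta P_nJTx_n$. Put $x_n^0=x_n$ and $x_n^j=R_jx_n^{j-1}$. Along a subsequence,
$$x_n^j\rightharpoonup x^j,\quad Jx_n^j\rightharpoonup\xi^j,\quad\|x_n^j-x^j\|\to r_j,\quad\|Jx_n^j-\xi^j\|\to s_j .$$

We claim that $s_j\le s_{j-1}$. If $r_j=0$, then $s_j=0$. Suppose that $r_j>0$ and put $u_n=x_n^j-x^j$. For $x\neq0$, we have $Jx=\|x\|^{2-p}J_px$, where $(J_px)_i=|x_i|^{p-1}\operatorname{sgn}x_i$. Approximating $x^j$ and $u_n$ by disjointly supported vectors gives
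$$J_p(x^j+u_n)-J_px^j-J_pu_n\to0,\qquad \|x_n^j\|^p\to\|x^j\|^p+r_j^p.$$
Also $J_pu_n\rightharpoonup0$. Hence $Jx_n^j-\xi^j-\kappa J_pu_n\to0$ for some $\kappa>0$, and so $\langle u_n,Jx_n^j\rangle\to r_js_j$. By Lemma 2.4(2),
$$r_js_j\le\liminf_n\langle u_n,Jx_n^{j-1}-\xi^{j-1}\rangle\le r_js_{j-1},$$
which proves the claim.

From $Jx_n^0=\theta P_nJx_n^l$, we get $\xi^0=\theta\xi^l$ and $s_0\le\theta s_l\le\theta s_0$. Thus $s_0=0$, so $x_n\to x^0$ and $x^0=\theta Tx^0$. Finally, $\|x^0-Tx^0\|\le(1-\theta)\sup_x\|Tx\|$. □

This conclusion fails in $L_p[0,1]$. The example uses the following result.

**Lemma 4.3** (Benyamini and Sternfeld [24]) *A closed ball $D$ of positive radius in an infinite-dimensional normed space admits a Lipschitz mapping $S:D\to D$ with $\inf_{h\in D}\|h-Sh\|>0$.*

For a continuous monotone mapping $A:K\to E^*$, let $R_A$ denote the resolvent of its variational inequality [5, Lemma 4.1]. Thus $z=R_Ax$ is the unique point of $K$ with
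$$\langle z'-z,Az+Jz-Jx\rangle\ge0,\quad\forall z'\in K.\tag{4.1}$$

**Theorem 4.4** *In $E=L_p[0,1]$, there are nonempty bounded closed convex sets $K,L$ and a Lipschitz monotone mapping $A:K\to E^*$ such that*
$$\inf_{x\in E}\|x-R_A\Pi_Lx\|>0 .$$

*Proof* Write $(\cdot\mid\cdot)$ and $|\cdot|$ for the inner product and norm of $\ell_2$. Independent Gaussian variables on the two halves of $[0,1]$ give linear isometries $\iota_1,\iota_2:\ell_2\to L_p$ with disjointly supported ranges. Moreover, $\iota_1$ is bounded into $L_q$, and $\int\iota_1h\,\iota_1h'=\kappa(h\mid h')$ for a constant $\kappa>0$.

We write $(\xi_1,\xi_2)$ for $\iota_1\xi_1+\iota_2\xi_2$, which has norm $(|\xi_1|^p+|\xi_2|^p)^{1/p}$. For $\xi_1,\xi_2\ne0$, differentiation gives
$$\langle(\eta_1,\eta_2),J(\xi_1,\xi_2)\rangle=\sum_{i=1}^2d_i(\eta_i\mid\xi_i),\qquad d_i=\|(\xi_1,\xi_2)\|^{2-p}|\xi_i|^{p-2}.\tag{4.2}$$

Step 1. We obtain a strongly monotone mapping from a generalized projection. Fix a unit vector $e\in\ell_2$ and a number $\beta$ strictly between $1$ and $2^{p-2}$. For $h,k\in e^\perp$, put
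$$x(h)=(h,h),\qquad y(k)=(e+\beta k,\,2e+k),\qquad V=\{y(k):k\in e^\perp\}.$$
At $x(h)$, formula (4.2) holds with both coefficients equal to $c=2^{(2-p)/p}$, including at $h=0$. At $y(k)$, the coefficients $d_1(k),d_2(k)$ are positive smooth functions with $d_2(0)=2^{p-2}d_1(0)$.

By (J4), $\Pi_Vx(h)=y(k)$ exactly when
$$\big(\beta^2d_1(k)+d_2(k)\big)k=c(\beta+1)h .$$
By the inverse function theorem, the solution $k=k(h)$ is continuously differentiable near $0$, with $k(0)=0$. Define
$$G(h)=\big(\beta d_1(k(h))+d_2(k(h))\big)k(h)-2ch .$$
Then
$$\langle x(h'),J\Pi_Vx(h)-Jx(h)\rangle=(h'\mid G(h)),\quad\forall h'\in e^\perp.\tag{4.3}$$
Furthermore, $G'(0)=\gamma I$, where
$$\gamma=c\left(\frac{(\beta+1)(\beta+2^{p-2})}{\beta^2+2^{p-2}}-2\right)=\frac{c(\beta-1)(2^{p-2}-\beta)}{\beta^2+2^{p-2}}>0 .$$
Hence $G$ is Lipschitz and strongly monotone on a small closed ball $D$ about $0$ in $e^\perp$.

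Step 2. We define the data. Take $S:D\to D$ from Lemma 4.3. For small $\varepsilon>0$, the mapping $A_0=G+\varepsilon(I-S)$ is Lipschitz and monotone on $D$. Put
$$K=\{x(h):h\in D\},\qquad Ax(h)=\kappa^{-1}\iota_1A_0h\in L_q .$$
Since $\langle x(h'),Ax(h)\rangle=(h'\mid A_0h)$, the mapping $A$ is monotone, and it is Lipschitz. Let $L$ be the intersection of $V$ with a closed ball containing $\Pi_V(K)$. Then $\Pi_L=\Pi_V$ on $K$.

Step 3. We exclude approximate fixed points. Suppose that $a_n-R_A\Pi_La_n\to0$, and write $R_A\Pi_La_n=x(h_n)$. By Lemma 2.4(1) and (J3),
$$J\Pi_La_n-J\Pi_Vx(h_n)\to0.$$
Taking $z'=x(Sh_n)$ in (4.1) and using (4.3), we get
$$0\le(Sh_n-h_n\mid A_0h_n-G(h_n))+o(1)=-\varepsilon|h_n-Sh_n|^2+o(1).$$
This contradicts the choice of $S$. □

**Remark 4.5** Corollary 4.1 shows that the fixed point theorem of Kohsaka and Takahashi [2] does not extend from one factor to two. In a Hilbert space, a finite product of resolvents, each of which has a fixed point, has an approximate fixed point sequence [12]. Both factors in Theorem 4.4 have fixed points by [2], so that result fails in $L_p[0,1]$.

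**Remark 4.6** For uniformly convex and uniformly smooth $E$, we have proved that (FP) implies weak sequential continuity of $J$ when $E$ is isometric to $\ell_2(E)$. We do not know whether this holds for every such $E$. Nor do we know whether both factors in Theorem 4.4 can be generalized projections.
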